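# The weakest interiority condition for the convergence of proximal splitting methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a finite sum of proper lower semicontinuous convex functions on a separable Hilbert space, by deterministic methods that access each function only through its proximal points and its values at those points. We call a condition on the effective domains an *interiority condition* if it is preserved by affine isomorphisms, by the addition of free variables, and by passage to cones of feasible directions. We prove that such a condition admits a method converging weakly to a solution of every solvable problem if and only if it implies the Attouch–Brézis condition. In that case the Douglas–Rachford method works. Otherwise every method fails in $\ell^2$ on some problem with strictly convex data, a unique solution and no duality gap. The negative result covers the relative interior conditions of Correa, Hantoute and López and the quasi-relative interior conditions. Weak convergence of a subsequence, in contrast, can be achieved on all solvable problems.

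*MSC:* 90C25, 49J52, 46N10, 65K05

*Keywords:* Convex functions; Subdifferential sum rule; Attouch–Brézis condition; Proximal splitting

## 1. Introduction

Let $f,g$ be proper lower semicontinuous (lsc) convex functions on a Banach space. The formula of Moreau and Rockafellar [11,13],

$$\partial(f+g)=\partial f+\partial g,\tag{1}$$

holds under the condition of Attouch and Brézis [1]: the domains intersect and

$$\mathbb R_+(\operatorname{dom}f-\operatorname{dom}g)\ \text{ is a closed linear subspace.}\tag{2}$$

With no condition at all, Hiriart-Urruty and Phelps [9] obtained

$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial_\varepsilon g(x)\big),$$

where the closure is weak\*. Correa, Hantoute and López [6] found two levels between these results. For the functions considered here, their Theorems 12 and 15 give

$$\operatorname{dom}f\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset\ \Longrightarrow\ \partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial g(x)\big),\tag{3}$$

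$$\operatorname{ri}(\operatorname{dom}f)\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset\ \Longrightarrow\ \partial(f+g)(x)=\operatorname{cl}\big(\partial f(x)+\partial g(x)\big).\tag{4}$$

In infinite dimensions neither hypothesis implies (2). The same is true of the conditions built on the intrinsic core or on the quasi-relative interior [4,20].

A main purpose of a sum rule is to minimize $f+g$ while handling $f$ and $g$ separately. In Hilbert space this is done by proximal splitting. If (1) holds and a minimizer exists, the Douglas–Rachford method converges weakly to one [3,10]. Formula (4) differs from (1) only by a closure, so one may expect a suitably modified method to converge under its hypothesis. More generally, how far can (2) be weakened before convergent methods cease to exist?

We show that, among interiority conditions, it cannot be weakened at all. We work in separable Hilbert spaces, with any finite number of functions. A *method* is an arbitrary deterministic rule that asks for proximal points of the individual functions, and receives the function values at those points. Its step sizes, memory and computations are unrestricted. An *interiority condition* is a condition on the domains that is preserved by affine isomorphisms, by adding free variables, and by passing to cones of feasible directions. All the conditions mentioned above are of this kind. Our main result, Theorem 8, gives the following dichotomy for every interiority condition $\mathcal Q$.

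- If $\mathcal Q$ implies the Attouch–Brézis condition, the Douglas–Rachford method converges weakly on all solvable problems satisfying $\mathcal Q$. This half is classical.
- If it does not, then for every method on $\ell^2$ there is a problem satisfying $\mathcal Q$, with strictly convex data, a unique solution and no duality gap, on which the iterates are unbounded or do not even cluster weakly at the solution. There is also a problem satisfying $\mathcal Q$, with coercive data, on which they do not converge weakly to a solution.

Thus an interiority condition supports a convergent method exactly when it guarantees the exact formula (1).

For the hypothesis of (4) we also give a concrete obstruction (Theorem 11). Take a fixed, completely known, ill-posed least squares functional on a closed subspace, and constrain it to a second closed subspace that is accessed through its projection. Then no deterministic method even produces a sequence converging to the optimal value in all cases. In the positive direction, Theorem 13 gives a method that has, on every solvable problem, a subsequence converging weakly to a solution.

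Ernst and Théra [7] proved that the Moreau–Rockafellar–Robinson condition is, in a certain sense, necessary for exact calculus in Banach spaces. Their result concerns formulas rather than algorithms. Ryu, Liu and Yin [15] showed that in $\mathbb R^n$ the absence of a duality gap makes the Douglas–Rachford iterates asymptotically feasible and optimal in an approximate sense. Theorem 8 shows that in $\ell^2$ no method can turn that hypothesis into weak convergence. Ryu [14] proved an impossibility theorem for three-operator splittings of a prescribed algebraic form, and Woodworth and Srebro [19] obtained lower bounds on rates for proximal oracles. Facial reduction [5,16] restores qualification in finite dimensions, but it uses geometric information on the domains that is not part of our model.

Our proof uses a resisting oracle, an idea of Nemirovsky and Yudin [12]. Results saying that two successive limits cannot be merged into one are known in regularization theory [2] and in spectral computation [8]. The new ingredient is geometric. We show that every failure of the Attouch–Brézis condition produces small shears of the space, which allow all the functions to be raised near the current solution without changing any answer already given.

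Section 2 contains the definitions and the classical half of the dichotomy. Section 3 proves the main theorem. Section 4 treats constrained least squares and the two positive results that complement it.

## 2. Notation and preliminary results

All spaces are real separable Hilbert spaces, identified with their duals. We write $\Gamma_0(X)$ for the proper lsc convex functions on $X$, $\mathbb B$ for the closed unit ball, $\mathrm I_C$ for the indicator function of $C$, and $P_C$ for the projection onto $C$. As in [6], $\operatorname{ri}C$ is the interior of $C$ relative to $\operatorname{aff}C$ if $\operatorname{aff}C$ is closed, and is empty otherwise. For $f\in\Gamma_0(X)$ and $\lambda>0$,

$$p=\operatorname{prox}_{\lambda f}(y)\iff (y-p)/\lambda\in\partial f(p).$$

Strict convexity always refers to the effective domain. A function is *coercive* if it is bounded below by $\alpha\|\cdot\|-\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$.

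Fix $m\ge2$. A *problem* is a tuple $(f_1,\dots,f_m)$ in $\Gamma_0(X)$ whose domains have a common point. Its *solutions* are the minimizers of $h=\sum_if_i$. It has *no duality gap* if

$$\inf h=\sup\Big\{-\sum_if_i^*(v_i)\ \Big|\ \sum_iv_i=0\Big\}.$$

A problem is called strictly convex, or coercive, if every $f_i$ is so.

The tuple $(C_1,\dots,C_m)$ of domains of a problem is called a *configuration*. Let $\Delta$ be the diagonal of $X^m$, and let $\pi$ be the orthogonal projection onto $\Delta^\perp=\{(v_i)\mid\sum_iv_i=0\}$. The Attouch–Brézis condition reads

$$K:=\mathbb R_+\,\pi(C_1\times\dots\times C_m)\ \text{ is a closed linear subspace.}\tag{AB}$$

For $m=2$ this is (2). If $x\in\bigcap_iC_i$, then

$$\mathbb R_+(C_i-x)=\mathbb R_+U_i,\qquad U_i:=\{u\in\mathbb B\mid f_i(x+u)\le f_i(x)+1\}.\tag{5}$$

Each $U_i$ is closed and convex and contains $0$, so its gauge belongs to $\Gamma_0(X)$ and has domain $\mathbb R_+U_i$. The cones in (5) therefore form a configuration, and it has the same cone $K$.

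**Definition 1.** An *interiority condition* is a class $\mathcal Q$ of configurations such that, whenever $(C_i)_i\in\mathcal Q$:

- **(Q1)** $(\Psi(C_i))_i\in\mathcal Q$ for every continuous affine bijection $\Psi$ onto a Hilbert space;
- **(Q2)** $(C_i\times\ell^2)_i\in\mathcal Q$;
- **(Q3)** $(\mathbb R_+(C_i-x))_i\in\mathcal Q$ for every $x\in\bigcap_iC_i$.

A *$\mathcal Q$-problem* is a problem whose configuration belongs to $\mathcal Q$.

**Example 1.** For $m=2$, the following are interiority conditions, and so is any conjunction of them:

- (a) $C_1\cap\operatorname{ri}C_2\neq\emptyset$;
- (b) $\operatorname{ri}C_1\cap\operatorname{ri}C_2\ne\emptyset$;
- (c) the quasi-relative interiors of $C_1$ and $C_2$ intersect;
- (d) $\mathbb R_+(C_1-C_2)$ is a subspace;
- (e) the closure of $\mathbb R_+(C_1-C_2)$ is a subspace;
- (f) $\mathbb R_+(C_1-C_2)$ is dense.

Indeed, (Q1) and (Q2) are clear. For (Q3), note that $\mathbb R_+(C_i-x)$ contains $C_i-x$ and has the same affine hull, and that the cone in (d)–(f) does not change. Condition (AB) is also an interiority condition.

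**Definition 2.** A *method* on $X$ proceeds in steps $k=1,2,\dots$ At step $k$ it chooses a *query* $(i,y,\lambda)\in\{1,\dots,m\}\times X\times\,]0,\infty[$ as a function of the previous answers. It receives the *answer* $(p,f_i(p))$, where $p=\operatorname{prox}_{\lambda f_i}(y)$. It then outputs a point $x_k\in X$ as a function of the first $k$ answers.

No continuity, measurability or computability is required of these functions. An algorithm that uses finitely many queries per iteration fits the definition by repeating its last output. One example is the Douglas–Rachford method in the product space [10,18]:

$$x^n=\frac1m\sum_iz_i^n,\qquad z_i^{n+1}=z_i^n+\operatorname{prox}_{f_i}(2x^n-z_i^n)-x^n.\tag{6}$$

The next two facts are standard.

**Proposition 1.** *If a problem satisfies (AB), then $\partial h=\sum_i\partial f_i$. If this equality holds and a solution exists, then the sequence $(x^n)$ in (6) converges weakly to a solution.*

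**Proof.** Put $F(x_1,\dots,x_m)=\sum_if_i(x_i)$. Under (AB), the cone $\mathbb R_+(\operatorname{dom}F-\Delta)=K\oplus\Delta$ is a closed subspace. By [1], $\partial(F+\mathrm I_\Delta)=\partial F+\partial\mathrm I_\Delta$, which gives the first assertion.

Under the hypotheses of the second, $\partial F+\partial \mathrm I_\Delta$ has a zero. By the Lions–Mercier theorem [3,10], $(z^n)$ converges weakly to a point $z$ such that $P_\Delta z$ is a zero of this operator. Since $P_\Delta$ is weakly continuous, the conclusion follows. $\square$

**Lemma 2.** *A coercive problem has a solution and no duality gap.*

**Proof.** Each $f_i^*$ is bounded above near $0$. Apply the Fenchel duality theorem to $\sum_if_i^*(v_i)$, which is continuous at $0$, and to $\mathrm I_{\Delta^\perp}$. $\square$

## 3. The convergence threshold

We first give a common description of the two ways in which (AB) can fail.

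**Lemma 3.** *Suppose that a configuration in $X$ violates (AB). After at most two applications of the operation in (Q3), it takes the form $(\mathbb R_+U_i)_i$, where the $U_i$ are closed and convex, $0\in U_i\subset\mathbb B$, and the following holds. Put $U=\prod_iU_i$ and $S=\pi U$. There are $c\in\,]0,1]$ and $u_k=(u_{1,k},\dots,u_{m,k})\in U$ such that $u_k\rightharpoonup0$, $\|\pi u_k\|\to0$, and for every polytope $V\subset K$,*

$$-\pi u_k\notin cS+V\quad\text{for all large }k.\tag{7}$$

**Proof.** Start with the sets $U_i$ of (5). Then $S$ is convex and weakly compact, and $K=\mathbb R_+S$.

If $K$ is not a subspace, choose $u\in U$ with $-\pi u\notin K$. Since $S+V\subset K$, we may take $u_k=u/k$ and $c=1$.

Suppose now that $K$ is a subspace that is not closed. The set $B=S-S$ is absolutely convex and weakly compact, and it spans $K$. Its gauge $|\cdot|$ is thus a complete norm on $K$, stronger than $\|\cdot\|$ and not equivalent to it. In $(K,|\cdot|)$ the set $S$ is closed, convex and absorbing, so $\nu B\subset S$ for some $\nu\in\,]0,1]$. Hence there are $u_k\in U$ with $|\pi u_k|=\nu$ and $\|\pi u_k\|\to0$.

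Put $c=\nu/3$. We claim that, for every polytope $V\subset K$,

$$-\pi u_k\notin cB+V\quad\text{for all large }k.\tag{8}$$

Otherwise, along a subsequence, $|\pi u_k+v_k|\le c$ with $v_k\in V$ converging to some $v$ in both norms. Since $B$ is closed in $X^m$, we get $|v|\le c$. Then $\nu=|\pi u_k|\le2c+o(1)$, which is false.

Passing to a subsequence, assume that $u_k\rightharpoonup u\in U$. Then $\pi u=0$, so $u=(a,\dots,a)$ with $a\in\bigcap_iU_i$. Set

$$U_i'=\tfrac12\big(U_i-[0,1]a\big),\qquad u_k'=\tfrac12(u_k-u).$$

We have $\mathbb R_+U_i'=\mathbb R_+(\mathbb R_+U_i-a)$, which is a second application of (Q3). Moreover $u'_k\in\prod_iU_i'$, $u_k'\rightharpoonup0$, $\pi u'_k=\frac12\pi u_k$, and $\pi(\prod_iU_i')\subset\frac12B$. Thus (8), applied to $2V$, gives (7) for the primed objects. $\square$

Until the end of the proof of Theorem 8, we fix objects as in Lemma 3 and work in $H=X\times\ell^2$. Let $(e_k)$ be the canonical basis of $\ell^2$, and let $\mu_i$ be the gauge of $U_i$. Put

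$$G_i=\mathbb R_+U_i\times\ell^2,\qquad\gamma_i(u,s)=\mu_i(u)+\|s\|,\qquad d_k=(0,e_k),\qquad w_{i,k}=(u_{i,k},e_k).$$

Then $\gamma_i\ge\|\cdot\|$ and $\operatorname{dom}\gamma_i=G_i$. As $k\to\infty$,

$$w_{i,k}\rightharpoonup0,\qquad\|w_{i,k}-w_{j,k}\|\to0.\tag{9}$$

Although the vectors $w_{1,k},\dots,w_{m,k}$ are almost equal, translation by them separates any finite subsets of the $G_i$ by a fixed margin. Put $c_0=c/(2m^2)$.

**Lemma 4.** *Let $E_i\subset G_i$ be finite sets and let $\varepsilon>0$. For every large $k$ there are $\zeta_1,\dots,\zeta_m\in X\times\mathbb Re_k$ such that*

$$\sum_i\zeta_i=0,\qquad\langle\zeta_i,\cdot\rangle\le\gamma_i,\qquad\langle\zeta_i,p+\varepsilon w_{i,k}\rangle\le-c_0\varepsilon\quad(p\in E_i).$$

**Proof.** Let $V_i$ be the convex hull of $0$ and the vectors $(4m/\varepsilon)u$ with $(u,s)\in E_i$. Put $V=\pi(\prod_iV_i)\subset K$. By (7) and separation in $\Delta^\perp$, for large $k$ there is $\xi=(\xi_i)\in\Delta^\perp$ with

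$$\langle\xi,-\pi u_k\rangle=c,\qquad\langle\xi,\cdot\rangle\le c\ \text{ on }cS+V.$$

All the sets $U_i$ and $V_i$ contain $0$. Hence $\langle\xi_i,\cdot\rangle\le\mu_i$, and $\langle\xi_i,u\rangle\le c\varepsilon/(4m)$ for $(u,s)\in E_i$.

The numbers $t_i=\langle\xi_i,u_{i,k}\rangle$ are at most $1$ and have sum $-c$, so $|t_i+c/m|\le m$. Define

$$\zeta_i=\frac1m\big(\xi_i,\,-(t_i+c/m)e_k\big).$$

The first two requirements hold, and $\langle\zeta_i,w_{i,k}\rangle=-2c_0$. For $p=(u,s)\in E_i$ we have $\langle\zeta_i,p\rangle\le c_0\varepsilon/2+|\langle s,e_k\rangle|$, which is at most $c_0\varepsilon$ for large $k$. $\square$

We now describe the provisional problems used to answer the queries of a method.

Call $\psi:H\to\mathbb R$ *tame* if $|\psi(x)-\psi(y)|\le\|A(x-y)\|$ for all $x,y$, for some compact linear operator $A$ from $H$ into a Hilbert space. Tame functions are Lipschitz and weakly sequentially continuous. They include the continuous affine functions. They are stable under linear combinations, finite maxima, and composition with continuous affine maps of $H$.

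Fix a compact injective operator $T$ on $H$ with $\|T\|\le1$, and a parameter $\kappa\in\{0,1\}$. Put

$$\omega(x)=\sqrt{1+\|Tx\|^2}-1,\qquad q(x)=\frac\kappa2\|Tx\|^2,\qquad J=[-d_1,d_1].$$

The function $\omega$ is tame, strictly convex, nonnegative and $1$-Lipschitz, and $\omega(0)=0$. The choice $\kappa=1$ will produce a strictly convex counterexample, and $\kappa=0$ a coercive one.

**Definition 3.** A *state* $\Sigma$ consists of:

- a continuous affine bijection $\Phi$ of $H$ such that $\langle d_l,\Phi(\cdot)\rangle=\langle d_l,\cdot\rangle$ for $l=1$ and for all large $l$;
- numbers $r,R\ge1$;
- tame strictly convex functions $\varphi_i$ and continuous affine functions $a_i\le\varphi_i$;
- pairwise disjoint finite sets $W_i\subset H$ whose union is affinely independent.

With these we associate

$$b_i(x)=\mu_i(u)+\max\{\|s\|-R,0\}+\omega(x)-r\qquad(x=(u,s)),\tag{10}$$

$$F_i=\max\{\varphi_i,\ b_i\circ\Phi\},\qquad z=\Phi^{-1}(0),$$

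and we require:

- **(S1)** $F_i=\varphi_i$ on $W_i$;
- **(S2)** $z$ minimizes $mq+\sum_ia_i$.

The *defect* of $\Sigma$ is $\sup\{(F_i-a_i)(\Phi^{-1}x)\mid x\in J,\ 1\le i\le m\}$.

Each $F_i$ is strictly convex, with domain $\Phi^{-1}(G_i)$. The provisional problem is $(q+F_i)_i$. The term $b_i\circ\Phi$ fixes the domain, while $\varphi_i$ stores the answers in the following sense. We say that $\Sigma$ *records* the answer $(p,t)$ to the query $(i,y,\lambda)$ if

$$p\in W_i,\qquad t=q(p)+\varphi_i(p),\qquad(y-p)/\lambda-\nabla q(p)\in\partial\varphi_i(p).$$

A state $\Sigma'$ is a *successor of $\Sigma$ at cost $\eta\in\,]0,\frac12]$* if, for all $i$ and all $x\in H$,

$$W_i\subset W_i',\qquad\varphi_i\le\varphi_i'\ \text{ with equality on }W_i,\qquad R\le R',\qquad r\le r'\le r+\eta,$$

$$\|\Phi'\Phi^{-1}x-x\|\le\eta(1+\|x\|),\qquad F_i'(\Phi'^{-1}x)\le F_i(\Phi^{-1}x)+\eta(1+\gamma_i(x)).\tag{11}$$

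A successor records every answer recorded by $\Sigma$.

**Lemma 5.** *Let $\Sigma_{n+1}$ be a successor of $\Sigma_n$ at cost $\eta_n$, for $n\ge0$, and suppose that $\tau_n:=\sum_{k\ge n}\eta_k<\infty$. Then $\Phi_n\to\Phi_\infty$ and $\Phi_n^{-1}\to\Phi_\infty^{-1}$ pointwise, for a continuous affine bijection $\Phi_\infty$. There are $F_i^\infty\in\Gamma_0(H)$, with domains $\Phi_\infty^{-1}(G_i)$, such that for every $n$*

$$\varphi_i^n\le F_i^\infty,\qquad F_i^\infty\circ\Phi_\infty^{-1}\le F_i^n\circ\Phi_n^{-1}+\tau_n(1+\gamma_i).\tag{12}$$

*Every recorded answer is the true answer for the limit problem $(q+F_i^\infty)_i$. This problem is coercive if $(R_n)$ is bounded. It has a solution and no duality gap if the defects tend to $0$.*

**Proof.** The linear part of $\Phi_{n+1}\Phi_n^{-1}$ is within $\eta_n$ of the identity, and its value at $0$ has norm at most $\eta_n$. Since $\eta_n\le\frac12$ and $\sum_n\eta_n<\infty$, the products and their inverses converge. This proves the first assertion.

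Define $b_i^\infty$ by (10), with $r=\lim r_n<\infty$ and $R=\lim R_n$. The second term of (10) is omitted if $R=\infty$. Then $b_i^\infty$ is lsc, has domain $G_i$, and satisfies $b_i^\infty\le b_i^n$. Put

$$F_i^\infty=\max\Big\{\sup_n\varphi_i^n,\ b_i^\infty\circ\Phi_\infty\Big\}.$$

For $l\ge k\ge n$, (11) gives

$$\varphi_i^k(\Phi_l^{-1}x)\le F_i^l(\Phi_l^{-1}x)\le F_i^n(\Phi_n^{-1}x)+\tau_n(1+\gamma_i(x)).$$

Let $l\to\infty$ and take the supremum over $k$. Together with $b_i^\infty\le b_i^n\le F_i^n\circ\Phi_n^{-1}$, this proves (12). The assertions on the domains and on coercivity follow from (12) and from $F_i^\infty\ge b_i^\infty\circ\Phi_\infty$.

If $p\in W_i^n$, then by (S1),

$$b_i^\infty(\Phi_\infty p)\le\liminf_l b_i^\infty(\Phi_lp)\le\liminf_lb_i^l(\Phi_lp)\le\varphi_i^n(p).$$

Hence $F_i^\infty(p)=\varphi_i^n(p)$ and $\partial\varphi_i^n(p)\subset\partial F_i^\infty(p)$. So the recorded answers are correct.

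Finally, suppose that the defects tend to $0$, and write $f_i=q+F_i^\infty$. By (S2), the vectors $v_i=\nabla(q+a_i^n)(z_n)$ have sum $0$. Since $f_i\ge q+a_i^n$,

$$-\sum_if_i^*(v_i)\ge mq(z_n)+\sum_ia_i^n(z_n)=:\alpha_n.$$

On the other hand, $z_n\to z_\infty:=\Phi_\infty^{-1}(0)$, and (12) at $x=0$ gives $\sum_if_i(z_\infty)\le\alpha_n+o(1)$. By weak duality, $z_\infty$ is a solution and there is no duality gap. $\square$

The next lemma shows that a query can be answered without creating an affine relation among the revealed points.

**Lemma 6.** *Given a state, a query and $\eta\in\,]0,\frac12]$, there is a successor at cost $\eta$ that records an answer to the query and has the same $\Phi,r,R,a_1,\dots,a_m$. The defect increases by at most $2\eta$.*

**Proof.** Let the query be $(i,y,\lambda)$. Put $p=\operatorname{prox}_{\lambda(q+F_i)}(y)$ and $v(x)=(y-x)/\lambda-\nabla q(x)$. Then $v(p)\in\partial F_i(p)$. By strict convexity, the affine function $A=F_i(p)+\langle v(p),\cdot-p\rangle$ is strictly below $F_i$ except at $p$.

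If $p\in W_i$, let $w=0$. Otherwise let $L$ be the linear part of $\Phi$, and choose $w\in L^{-1}(\{0\}\times\ell^2)$ outside the span of $\{p\}\cup\bigcup_jW_j$. For $t>0$ put

$$p_t=p+tw,\qquad\psi_t=F_i(p_t)+\langle v(p_t),\cdot-p_t\rangle+t\,\omega(\cdot-p_t).$$

The function $F_i$ is finite, hence continuous, on $p+\mathbb Rw$. Therefore $\psi_t\le A+\delta_t(1+\|\cdot\|)$, where $\delta_t\to0$ as $t\downarrow0$. By (S1), $\psi_t\le\varphi_i$ on $W_i$ for small $t$. (If $p\in W_i$, equality holds at $p$.)

Replace $\varphi_i$ by $\varphi_i'=\max\{\varphi_i,\psi_t\}$, and replace $W_i$ by $W_i\cup\{p_t\}$. The choice of $w$ preserves disjointness and affine independence. Since $\varphi_i'(p_t)=\psi_t(p_t)=F_i(p_t)$, property (S1) holds and $v(p_t)\in\partial\varphi_i'(p_t)$. So an answer is recorded.

Finally, $F_i'\le F_i+\delta_t(1+\|\cdot\|)$, which gives (11) for small $t$. The bound on the defect follows from (11), because $\gamma_i\le1$ on $J$. $\square$

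We come to the central step. It forces the solutions into a prescribed half-space while keeping all recorded answers. It also makes the defect as small as we wish, so that the step can be repeated at a smaller cost.

**Lemma 7.** *Let $0<\varepsilon\le\frac18$ and $\eta>0$, and let $\Sigma$ be a state with defect less than $\theta:=c_0\varepsilon^2/2$. If $\kappa=0$, let $\rho=1$ and let $d\in\{d_1,-d_1\}$ be given. If $\kappa=1$, let $\rho\ge1$ be given.*

*Then there are a successor $\Sigma'$ at cost $4\varepsilon$ and, when $\kappa=1$, a vector $d\in\{d_1,d_2,\dots\}$ with the following properties. The defect of $\Sigma'$ is less than $\eta$, we have $R'=\max\{R,\rho\}$, and the point $y=\Phi'^{-1}(\rho d)$ satisfies*

$$mq(y)+\sum_iF_i'(y)<\inf\Big\{mq(x)+\sum_i\varphi_i'(x)\ \Big|\ \langle d,x\rangle\le\rho/2\Big\}.\tag{13}$$

**Proof.** *Step 1: the shear.* By affine independence, there are continuous affine functions $\beta_i$, with $\sum_i\beta_i=1$, such that $\beta_i=1$ on $\Phi(W_i)$ and $\beta_i=0$ on $\Phi(W_j)$ for $j\ne i$. For $k\ge2$ put

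$$\Theta_kx=x+\varepsilon\sum_i\beta_i(x)w_{i,k}.$$

We write $o_k$ for any term bounded in norm by $\delta_k(1+\|x\|)$, where $\delta_k\to0$ does not depend on $x$. By (9), $\Theta_kx=x+\varepsilon w_{1,k}+o_k$. Hence $\Theta_k$ is invertible for large $k$, and

$$\Theta_k^{-1}x=x-\varepsilon w_{1,k}+o_k.$$

Set $\Phi'=\Theta_k\Phi$, $r'=r+4\varepsilon$, $R'=\max\{R,\rho\}$ and $W_i'=W_i$. For large $k$, the map $\Phi'$ is admissible in Definition 3 and satisfies the first inequality in (11).

Compact operators send weakly null sequences to norm null sequences. Therefore

$$\psi\circ\Phi'^{-1}=\psi\circ\Phi^{-1}+o_k\quad\text{for every fixed tame function }\psi,\tag{14}$$

and $\nabla q(z')\to\nabla q(z)$ as $k\to\infty$, where $z'=\Phi'^{-1}(0)$.

For $p\in W_i$ we have $\Phi'p=\Phi p+\varepsilon w_{i,k}$. Translation by $\varepsilon w_{i,k}$ increases the first three terms of (10) by at most $\varepsilon$, $\varepsilon$ and $2\varepsilon$. Hence

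$$b_i'(\Phi'p)\le b_i(\Phi p)\le\varphi_i(p)\qquad(p\in W_i).\tag{15}$$

Put $\widetilde F_i=\max\{\varphi_i,b_i'\circ\Phi'\}$. By (14) and $b_i'\le b_i$,

$$\widetilde F_i\circ\Phi'^{-1}\le F_i\circ\Phi^{-1}+o_k.\tag{16}$$

*Step 2: new affine minorants.* By (S1), $\Phi(W_i)\subset G_i$. Take the vectors $\zeta_i$ of Lemma 4 for $E_i=\Phi(W_i)$, and define

$$a_i'=a_i+\langle\nabla q(z)-\nabla q(z'),\cdot\rangle+\theta+\varepsilon\langle\zeta_i,\Phi'(\cdot)\rangle.$$

Since $\sum_i\zeta_i=0$, the gradient of $mq+\sum_ia_i'$ vanishes at $z'$. This is (S2). By (14),

$$a_i'\circ\Phi'^{-1}=a_i\circ\Phi^{-1}+\theta+\varepsilon\langle\zeta_i,\cdot\rangle+o_k.\tag{17}$$

For all large $k$ we have

$$a_i'<\varphi_i\ \text{ on }W_i,\tag{18}$$

$$\widetilde F_i<a_i'\ \text{ on }\Phi'^{-1}(J),\tag{19}$$

$$\max\{\widetilde F_i,a_i'\}\circ\Phi'^{-1}\le F_i\circ\Phi^{-1}+2\varepsilon(1+\gamma_i).\tag{20}$$

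Indeed, for $p\in W_i$, Lemma 4 gives $a_i'(p)\le\varphi_i(p)+\theta-2\theta+o(1)$, which proves (18). Inequality (19) follows from (16) and (17), because $\zeta_i$ is orthogonal to $J$ and the defect of $\Sigma$ is less than $\theta$. Inequality (20) follows from (16) and (17), because $a_i\le F_i$, $\theta\le\varepsilon$ and $\langle\zeta_i,\cdot\rangle\le\gamma_i$. We now fix such a $k$.

*Step 3: placing the solutions.* For a unit vector $d$ and $\delta>0$, put

$$\chi(x)=\omega(x-\rho d)+|\langle d,x\rangle-\rho|,\qquad\varphi_i'=\max\{\varphi_i,\ a_i'+\delta\,\chi\circ\Phi'\}.$$

The function $\chi$ is tame and strictly convex. It vanishes at $\rho d$, and $0\le\chi\le2\rho(1+\|\cdot\|)$. By (18), we can choose $\delta$, independently of $d$, so small that

$$\varphi_i'=\varphi_i\ \text{ on }W_i,\qquad2\rho\delta\le\varepsilon,\qquad4\rho\delta<\eta.$$

By (15) and (20), we obtain a successor at cost $4\varepsilon$. By (19), its defect is at most $4\rho\delta<\eta$.

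We now arrange that, with $y=\Phi'^{-1}(\rho d)$,

$$\widetilde F_i(y)<a_i'(y)\ \text{ for all }i,\qquad q(y-z')<\delta\rho/2,\qquad\langle d,\Phi'(\cdot)\rangle=\langle d,\cdot\rangle.\tag{21}$$

If $\kappa=0$, this holds for the given $d$, by (19). If $\kappa=1$, take $d=d_l$ and let $l\to\infty$. Then $y\rightharpoonup z'$. Since $R'\ge\rho$, we also have $b_i'(\rho d_l)=\omega(\rho d_l)-r'\to b_i'(0)$. Consequently $\widetilde F_i(y)\to\widetilde F_i(z')$, $a_i'(y)\to a_i'(z')$ and $q(y-z')\to0$. By (19) at $z'$, the relations (21) hold for large $l$.

By (S2), $mq+\sum_ia_i'=\alpha+mq(\cdot-z')$ for a constant $\alpha$. By (21), $F_i'(y)=a_i'(y)$. So the left side of (13) equals $\alpha+mq(y-z')$, which is less than $\alpha+m\delta\rho/2$. If $\langle d,x\rangle\le\rho/2$, then $\chi(\Phi'x)\ge\rho/2$. So the right side of (13) is at least $\alpha+m\delta\rho/2$. $\square$

We can now prove the main result.

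**Theorem 8.** *Let $m\ge2$, and let $\mathcal Q$ be an interiority condition. The following statements are equivalent.*

- *(i) Every configuration in $\mathcal Q$ satisfies (AB).*
- *(ii) Every $\mathcal Q$-problem satisfies $\partial(\sum_if_i)=\sum_i\partial f_i$.*
- *(iii) The Douglas–Rachford method (6) converges weakly to a solution on every $\mathcal Q$-problem that has one.*
- *(iv) There is a method on $\ell^2$ with the following property. On every strictly convex $\mathcal Q$-problem with a solution and no duality gap, its output is bounded and has the solution as a weak cluster point.*
- *(v) There is a method on $\ell^2$ whose output converges weakly to a solution on every coercive $\mathcal Q$-problem.*

**Proof.** Proposition 1 gives (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (iii) implies both (iv) and (v).

Suppose that some configuration in $\mathcal Q$ violates (AB), and apply the preceding construction to it. By (Q1)–(Q3), every limit problem in Lemma 5 is a $\mathcal Q$-problem. Identify $H$ with $\ell^2$ by a unitary map, and suppose that a method has property (iv) or property (v). Take $\kappa=1$ in the first case and $\kappa=0$ in the second. When $\kappa=1$, all limit problems are strictly convex, because $q$ is.

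For $n\ge1$ put $\varepsilon_n=2^{-n-2}$ and $\theta_n=c_0\varepsilon_n^2/2$. Start from the state

$$\Phi=\mathrm{Id},\qquad r=R=1,\qquad W_i=\emptyset,\qquad a_i=0,\qquad\varphi_i=\tfrac12\theta_1\omega.$$

Its defect is less than $\theta_1$, since $b_i\le0$ on $J$. We run the method in rounds. At the start of round $n$, the current state records the answers given to the first $k_{n-1}$ queries, where $k_0=0$, and its defect is less than $\theta_n$.

*Round $n$.* Apply Lemma 7 with $\varepsilon=\varepsilon_n$ and $\eta=\theta_{n+1}/2$. Use $d=(-1)^nd_1$ if $\kappa=0$, and $\rho=n$ if $\kappa=1$. Choose $\tau\in\,]0,\theta_{n+1}/4]$ so small that (13) remains true after adding $m\tau(1+\rho)$ to its left side. Starting from $\Sigma'$, answer all further queries of the method by Lemma 6, with costs of total at most $\tau$. All the resulting states have defect less than $\theta_{n+1}$.

This provisional infinite chain has a limit problem, in which $\Phi_\infty=\Phi'$. The limit problem is coercive, so by Lemma 2 it has a solution and no duality gap. By (12), its objective at $y$ exceeds the left side of (13) by at most $m\tau(1+\rho)$. Its objective is also everywhere at least $mq+\sum_i\varphi_i'$. Hence all its solutions lie in the weakly open half-space $\{x\mid\langle d,x\rangle>\rho/2\}$.

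By Lemma 5 and induction on the steps, the simulated run is the true run of the method on this limit problem. The assumed property of the method thus provides $k_n>k_{n-1}$ with

$$\langle d,x_{k_n}\rangle>\rho/2.\tag{22}$$

We keep the chain up to the answer to query $k_n$ and discard the rest. This ends round $n$.

*Conclusion.* The retained states of all the rounds form a chain with summable costs, and their defects tend to $0$. Consider the limit problem of this chain. All retained answers are correct for it, so the output of the method on it satisfies (22) for every $n$.

If $\kappa=1$, this problem is strictly convex, and by Lemma 5 it has a solution and no duality gap. But $\|x_{k_n}\|>n/2$, contradicting (iv).

If $\kappa=0$, then $R=1$ throughout, so the problem is coercive. But $(-1)^n\langle d_1,x_{k_n}\rangle>\frac12$, contradicting (v). $\square$

**Remark 1.** Theorem 8 concerns conditions on the domains alone. It says nothing about hypotheses on the functions themselves, such as polyhedrality or strong convexity. It also does not cover methods that evaluate the $f_i$ at arbitrary points or use an analytic description of the domains. Theorem 11 below allows arbitrary evaluations, in a special case.

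**Corollary 9.** *For every method on $\ell^2$, with $m=2$, there are strictly convex $f,g\in\Gamma_0(\ell^2)$ with the following properties. Their domains satisfy all of (a)–(f) in Example 1, and*

$$\partial(f+g)(x)=\operatorname{cl}\big(\partial f(x)+\partial g(x)\big)\quad\text{for every }x.$$

*The problem has a unique solution and no duality gap, and the output of the method does not converge weakly to that solution.*

**Proof.** Let $\mathcal Q$ be the conjunction of (a)–(f). Two closed subspaces with dense nonclosed sum satisfy $\mathcal Q$ and violate (AB), so statement (iv) of Theorem 8 fails. The formula is (4). The continuity hypothesis of [6, Theorem 15(iii)] is automatic here, because the functions are lsc and the affine hulls of their domains are complete. $\square$

Random selection of the function to be queried does not change the threshold. Call a method *finitely randomized* if at each step it may also sample from a finite probability distribution that depends on the past.

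**Corollary 10.** *Let $\mathcal Q$ be an interiority condition. Suppose that a finitely randomized method on $\ell^2$ converges weakly to the solution, almost surely, on each problem described in Theorem 8(iv). Then $\mathcal Q$ implies (AB).*

**Proof.** A deterministic method can explore the finitely many branches of length $k$, and so compute the law of $x_k$. Let $t_k$ be the least number with $\mathbb P(\|x_k\|\le t_k)\ge\frac12$, and let the deterministic method output

$$y_k=\mathbb E\big[x_k\ \big|\ \|x_k\|\le t_k\big].$$

Since $\sup_k\|x_k\|<\infty$ almost surely, $t:=\sup_kt_k$ is finite. If $\bar x$ is the solution and $v\in\ell^2$, dominated convergence gives

$$|\langle v,y_k-\bar x\rangle|\le2\,\mathbb E\big[|\langle v,x_k-\bar x\rangle|\,\mathbf 1_{\{\|x_k\|\le t\}}\big]\to0.$$

Hence statement (iv) of Theorem 8 holds. $\square$

## 4. Applications to optimization

Under the hypothesis of (4), the obstruction already appears for linearly constrained least squares. Let $H=\ell^2\times\ell^2$ and $M=\ell^2\times\{0\}$. Fix a compact injective operator $A:M\to M$ and a vector $b\in M$ with $a:=A^*b\ne0$. For a closed subspace $N\subset H$ with $\dim(M\cap N)\le1$, consider

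$$(P_N)\qquad\text{minimize }\ \tfrac12\|Ax-b\|^2\quad\text{subject to }x\in M\cap N.$$

This is the minimization of $f+g$, where $f$ is the objective extended by $+\infty$ outside $M$, and $g=\mathrm I_N$. The hypothesis of (4) holds, and there is a unique solution $x_N$. The optimal value is $\frac12\|b\|^2-\frac12\langle a,x_N\rangle$.

Since $f$ is fixed, a method may use it in any way. Its information on $g$ comes from evaluations of $P_N$. These also determine the values of $g$ and $g^*$ at any given point.

**Theorem 11.** *No method satisfies $\langle a,x_k\rangle\to\langle a,x_N\rangle$ for all closed subspaces $N$ with $\dim(M\cap N)\le1$. Consequently, no method converges weakly to the solution of every $(P_N)$, and none produces numbers converging to the optimal value of every $(P_N)$.*

**Proof.** For $e\in M\setminus\{0\}$ put $\Lambda(e)=\langle a,e\rangle^2/\|Ae\|^2$. Then $\langle a,x_N\rangle=\Lambda(e)$ if $M\cap N=\mathbb Re$, and $\langle a,x_N\rangle=0$ if $M\cap N=\{0\}$. Fix $\alpha\in\,]0,\Lambda(a)[$. The set $O=\{e\in M\setminus\{0\}\mid\Lambda(e)>\alpha\}$ is open in $M$. Let $(u_j)$ be an orthonormal basis of $M$.

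A *position* is a triple $(V_1,V_2,e)$, where $V_1\perp V_2$ are finite-dimensional subspaces of $H$ and

$$V_1\cap M=\{0\},\qquad e\in O,\qquad e\perp V_2.$$

Write $V=V_1\oplus V_2$. If $V_1\subset N\subset V_2^\perp$, then $P_N=P_{V_1}$ on $V$. We use three moves between positions. None of them decreases $V_1$ or $V_2$.

*Answering a query $y$.* We make $y$ belong to $V$ while changing $e$ arbitrarily little, and then answer $P_{V_1}y$. We may assume $y_0:=P_{V^\perp}y\ne0$. By adding to $e$ a small vector of $M\cap V^\perp\cap y_0^\perp$ if necessary, we may also assume that $e_0:=P_{V^\perp}e$ and $y_0$ are linearly independent.

Choose a unit vector $v\in M^\perp\cap V^\perp\cap y_0^\perp$. It is orthogonal to $e_0$. Put $w=P_{\mathbb Re_0}y_0+tv$, with $t>0$ such that $\|w\|=\|y_0\|$. The vectors $y_0+w$ and $y_0-w$ are orthogonal and lie in $V^\perp$. The second is orthogonal to $e_0$, hence to $e$. The first is not in $M+V_1$, because it is not orthogonal to $v$. So we may add $y_0+w$ to $V_1$ and $y_0-w$ to $V_2$.

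*Imposing the $j$th constraint.* Let $u=u_j-P_{\mathbb Re}u_j$. Since $P_{M^\perp}$ is injective on $V_1$, there is $v\in M^\perp$ with $u+v\perp V_1$. Also $u+v\perp e$, so we may add $u+v$ to $V_2$. Afterwards, with $e$ the vector at the time of this move,

$$\langle x,u_j\rangle=\langle x,P_{\mathbb Re}u_j\rangle\qquad\text{for all }x\in M\cap V_2^\perp.\tag{23}$$

*A jump of order $n$.* Take an orthonormal sequence $(w_l)$ in $M\cap V^\perp$, and replace $e$ by $e'=e+n\|e\|w_l$. Since $w_l\rightharpoonup0$ and $A$ is compact, for large $l$ we have $e'\in O$ and $\|P_{\mathbb Re'}u_j\|\le1/n$ for all $j\le n$.

Suppose that a method has the stated property, and start from the position $(\{0\},\{0\},a)$. Round $n$ begins with a jump of order $n$, followed by constraints $1,\dots,n$. Then we answer the successive queries of the method, and after the $k$th query of the whole run we impose constraints $1,\dots,k$. During these answers the changes of $e$ are chosen summable, and so small that $e$ stays in a closed ball of $M$ contained in $O$. The round ends when a new output satisfies $\langle a,x_k\rangle>\alpha$.

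Let $N$ be the orthogonal complement of the union of all the spaces $V_2$ that occur. It contains every $V_1$, so all the answers are correct for $N$.

Suppose that some round never ends. Then $e$ converges to some $e_\infty\in O\cap N$. Passing to the limit in (23) gives $M\cap N=\mathbb Re_\infty$. Hence $\langle a,x_k\rangle\to\Lambda(e_\infty)>\alpha$, and the round ends after all.

So every round ends. For $x\in M\cap N$, (23) gives $|\langle x,u_j\rangle|\le\|x\|/n$ whenever $j\le n$. Thus $M\cap N=\{0\}$ and $\langle a,x_k\rangle\to0$. This contradicts the fact that $\langle a,x_k\rangle>\alpha$ infinitely often. $\square$

Under the hypothesis of (4), one additional operation restores convergence.

**Proposition 12.** *Suppose that a problem has a solution and that $\bigcap_i\operatorname{ri}(\operatorname{dom}f_i)\ne\emptyset$. Put $E=\bigcap_i\operatorname{aff}(\operatorname{dom}f_i)$. If the first formula in (6) is replaced by $x^n=P_E(\frac1m\sum_iz_i^n)$, then $(x^n)$ converges weakly to a solution.*

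**Proof.** Let $x_0$ be a common point of the relative interiors, and put $\Delta_E=\Delta\cap E^m$. With $F$ as in Proposition 1,

$$\mathbb R_+(\operatorname{dom}F-\Delta_E)=\prod_i\big(\operatorname{aff}(\operatorname{dom}f_i)-x_0\big),$$

which is a closed subspace. Also $F+\mathrm I_{\Delta_E}=F+\mathrm I_\Delta$. The proof of Proposition 1 therefore applies with $\Delta_E$ in place of $\Delta$. $\square$

Our last result shows that statements (iv) and (v) of Theorem 8 are sharp in three respects. Boundedness cannot be dropped from (iv). The two classes of problems cannot be replaced by their intersection. Finally, counterexamples with a unique solution require infinite dimension. The counters in the proof are borrowed from the "true path" device of computability theory [17].

**Theorem 13.** *On every separable Hilbert space there is a method with the following properties, for all problems.*

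- *(a) Every weak limit of a subsequence of the output is a solution. Such a subsequence exists whenever the problem has a solution.*
- *(b) If the solution is unique, and either the problem is coercive or the space is finite-dimensional, then the whole output converges weakly to it.*

**Proof.** Let

$$h_k(x)=\sum_i\min_y\Big\{f_i(y)+\frac k2\|x-y\|^2\Big\}.$$

These convex functions increase to $h$. The value and the gradient of $h_k$ at a point are obtained from $m$ queries, and $\nabla h_k$ is $mk$-Lipschitz. Put $v_k(R)=\min_{R\mathbb B}h_k$ and $v(R)=\min_{R\mathbb B}h$. By weak compactness, $v_k(R)\uparrow v(R)$. Each $v_k$ is convex and nonincreasing.

At stage $k$, compute for $R=1,\dots,k+1$ a point $y_{k,R}\in R\mathbb B$ with $h_k(y_{k,R})\le v_k(R)+1/k$. For this, $mk^2R^2$ projected gradient steps from $0$, with step size $1/(mk)$, suffice. Put

$$\delta_k(R)=h_k(y_{k,R})-h_k(y_{k,R+1}).$$

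Call an integer $R\ge1$ *good* if $R\mathbb B$ contains a solution. If $R$ is good, then $\delta_k(R)\to0$. If it is not, then $v(R')<v(R)$ for some integer $R'>R$, and convexity gives

$$v_k(R)-v_k(R+1)\ge\frac{v_k(R)-v_k(R')}{R'-R}.$$

In that case $\liminf_k\delta_k(R)>0$.

Give each $R$ a counter $n_R$, initially equal to $1$. At stage $k$, *flag* each $R\le k$ with $\delta_k(R)\le1/n_R$, and increase its counter by one. Then $R$ is flagged infinitely often if and only if it is good. Let $R_k$ be the least integer flagged at stage $k$, or $k$ if there is none. The method outputs $y_k=y_{k,R_k}$.

If a least good integer $R^*$ exists, then $R_k\ge R^*$ for all large $k$, and $R_k=R^*$ infinitely often. This gives a bounded subsequence, hence a weakly convergent one. If there is no good integer, then $R_k\to\infty$. In both cases,

$$\limsup_kh_k(y_k)\le\limsup_kv(R_k)=\inf h.\tag{24}$$

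If a subsequence converges weakly to $x$, then (24) and monotonicity give $h_j(x)\le\inf h$ for every $j$. So $x$ is a solution, which proves (a).

For (b) it suffices to show that $(y_k)$ is bounded. If the problem is coercive, then so is $h_1$, and we use (24) together with $h_1\le h_k$.

In finite dimension, let $\bar x$ be the unique solution. By compactness, there is $\eta>0$ such that $h_k\ge\min h+\eta$ on the unit sphere centered at $\bar x$, for all large $k$. Since $h_k(\bar x)\le\min h$, convexity gives the same bound outside that sphere. By (24), $\|y_k-\bar x\|<1$ for all large $k$. $\square$

## References

[1] H. Attouch, H. Brézis, Duality for the sum of convex functions in general Banach spaces, in: *Aspects of Mathematics and Its Applications*, North-Holland, Amsterdam, 1986, pp. 125–133.

[2] A.B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, *USSR Comput. Math. Math. Phys.* 24 (4) (1984) 181–182.

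[3] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition, Springer, 2017.

[4] J.M. Borwein, A.S. Lewis, Partially finite convex programming, part I: quasi relative interiors and duality theory, *Math. Program.* 57 (1992) 15–48.

[5] J.M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981) 495–530.

[6] R. Correa, A. Hantoute, M.A. López, Weaker conditions for subdifferential calculus of convex functions, *J. Funct. Anal.* 271 (2016) 1177–1212.

[7] E. Ernst, M. Théra, On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces, *Math. Program.* 117 (2009) 149–161.

[8] A.C. Hansen, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, *J. Amer. Math. Soc.* 24 (2011) 81–124.

[9] J.-B. Hiriart-Urruty, R.R. Phelps, Subdifferential calculus using $\varepsilon$-subdifferentials, *J. Funct. Anal.* 118 (1993) 154–166.

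[10] P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979) 964–979.

[11] J.J. Moreau, *Fonctionnelles Convexes*, Séminaire sur les équations aux dérivées partielles, Collège de France, 1966.

[12] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] E.K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, *Math. Program.* 182 (2020) 233–273.

[15] E.K. Ryu, Y. Liu, W. Yin, Douglas–Rachford splitting and ADMM for pathological convex optimization, *Comput. Optim. Appl.* 74 (2019) 747–778.

[16] M.S. Scott, Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244.

[17] R.I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, 1987.

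[18] J.E. Spingarn, Partial inverse of a monotone operator, *Appl. Math. Optim.* 10 (1983) 247–265.

[19] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: *Advances in Neural Information Processing Systems 29*, 2016.

[20] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
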